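# Necessary and sufficient weight conditions for one step proximal point schemes with variable parameters

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider convex combinations of the resolvents of finitely or countably many monotone vector fields that have everywhere defined resolvents and a common zero. We determine exactly the weights for which the resulting scheme Δ-converges to a common zero in every complete CAT(0) space and for all proximal parameters bounded away from zero. For all other weights, convergence to a common zero fails for some Lipschitz convex minimization problems in $\ell^2$, with parameters $(n!)^2$. For two fields, the criterion says that both series of weights diverge. For three or more fields, it defines a complete coanalytic set. When the parameter is constant, the criterion remains sufficient, and for three or more fields no Borel condition on the weights is both necessary and sufficient.

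**Keywords:** CAT(0) space; monotone vector field; proximal point algorithm; unrestricted product; Δ-convergence; coanalytic set

**Mathematics Subject Classification:** 47H05, 47J25, 65K10, 03E15

## 1. Introduction

Let $A$ be a maximal monotone operator on a real Hilbert space. The proximal point algorithm of Martinet [16] and Rockafellar [17] approximates a solution of $0\in Ax$ by applying resolvents $J_{\mu_n}$ with $\inf_n\mu_n>0$. Chaipunya et al. [8] extended monotone operators and their resolvents to CAT(0) spaces by means of tangent spaces; see also [7].

Salisu, Kumam and Sriwongsa [18] sought a common zero of monotone vector fields $A_j$, $j\in\Lambda$, where $\Lambda=\{1,\dots,m\}$ or $\Lambda=\mathbb N$. Their scheme is the case $\mu_n\equiv\mu$ of

$$v_{n+1}=\bigoplus_{j\in\{0\}\cup\Lambda}\gamma_n^j\,J^j_{\mu_n}(v_n),\qquad n\ge1. \tag{1.1}$$

Here $J^j_\mu$ is the resolvent of $A_j$ and $J^0_\mu$ is the identity. The numbers $\gamma_n^j$ form a *weight array*: for each $n$ they are nonnegative, finitely many are nonzero, and their sum is $1$. Under the assumption that $\liminf_n\gamma_n^j>0$ for every $j$, they proved Δ-convergence to a common zero.

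Which weights make such schemes converge is an old question. In Hilbert spaces, the standard hypothesis is that each operator receives a definite weight in every window of some fixed length [4, 6, 9]. For projections onto finitely many convex sets in $\mathbb R^d$, Aharoni and Censor [1] showed that $\sum_n\gamma_n^j=\infty$ is enough. Weights equal to $0$ or $1$ give unrestricted products. These converge weakly for projections onto finitely many subspaces, by Amemiya and Ando [2], and onto three intersecting convex sets, by Dye and Reich [11]; see [5] for later work. To our knowledge, the admissible weights have not been characterized for three or more nonlinear resolvents, even in Hilbert spaces.

We give such a characterization. For $B\subset\Lambda$ and a finite interval $I\subset\mathbb N$, put

$$w_B(I)=\sum_{n\in I}\sum_{j\in B}\gamma_n^j,\qquad w_j=w_{\{j\}}.$$

**Definition 1.1.** A sequence $(a_k,b_k)_{k\ge1}$ in $\Lambda\times\Lambda$ is an *escape sequence* for $\gamma$ if it has the following two properties.

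- Every $b_l$ equals $a_k$ for infinitely many $k$.
- For all $K\in\mathbb N$ and $\varepsilon>0$, there are consecutive (that is, adjacent) intervals $I_1,\dots,I_{K+1}$ with

$$w_{a_k}(I_k)\ge1/\varepsilon,\qquad w_{b_k}(I_k\cup I_{k+1})\le\varepsilon\qquad(1\le k\le K).$$

Thus $a_k$ is used heavily while $b_k$ is neglected, and every neglected index is used heavily later on. Our conditions are:

- **(C1)** $\sum_n\gamma_n^j=\infty$ for every $j\in\Lambda$.
- **(C2)** For every $B\subset\Lambda$ there are a finite set $F\subset B$ and a constant $C$ such that $w_B(I)\le C(1+w_F(I))$ for all intervals $I$.
- **(C3)** There is no escape sequence for $\gamma$.

Condition (C2) is automatic when $\Lambda$ is finite. We prove that (C1)–(C3) hold if and only if (1.1) Δ-converges to a common zero for all complete CAT(0) spaces, all families with everywhere defined resolvents and a common zero, all starting points, and all parameters with $\inf_n\mu_n>0$ (Theorem 3.7).

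The quantifier over infinite sequences in (C3) cannot be removed. For $|\Lambda|\ge3$ the admissible arrays do not form a Borel set, and the same is true for the constant parameter scheme of [18] (Theorem 3.9). Hence no countable combination of conditions on limits, series or window lengths can describe them.

Several ingredients have precedents. Weak cluster points are compared by following the orbit forward in time, as in [5, 11]. Slow rotation through orthonormal directions is the mechanism of the counterexamples to norm convergence in [12, 15]. The relation between self-contracted curves, nested convex sets and proximal sequences appears in [10].

Section 2 collects preliminaries, Section 3 contains the main results, and Section 4 gives applications and examples.

## 2. Preliminaries

Throughout, $(X,d)$ is a complete CAT(0) space; see [3]. We write $(1-t)x\oplus ty$ for the point of the geodesic $[x,y]$ at distance $t\,d(x,y)$ from $x$. A finite combination $\bigoplus_jt_jx_j$ is formed by iterating this operation, omitting terms of weight zero. We use only the inequality

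$$d\Big(\bigoplus_jt_jx_j,\,y\Big)\le\sum_jt_j\,d(x_j,y) \tag{2.1}$$

and the corresponding inequality for $d^2$, which follows from it. The order of the terms is therefore irrelevant to our results.

The *asymptotic center* of a bounded sequence $\{v_n\}$ is the unique minimizer of $\limsup_nd(v_n,\cdot)$. The sequence *Δ-converges* to $v$ if $v$ is the asymptotic center of every subsequence. In a Hilbert space this is weak convergence.

**Lemma 2.1.** *([14, Proposition 3.6], [8, Proposition 2.5], [3, Proposition 2.2.17])*

*(i) Every bounded sequence has a Δ-convergent subsequence. If all its Δ-convergent subsequences have the same limit, then it Δ-converges to that limit.*

*(ii) Let $\varphi:X\to[0,\infty)$ be continuous and satisfy*
$$\varphi((1-t)x\oplus ty)\le(1-t)\varphi(x)+t\varphi(y)-t(1-t)d^2(x,y).$$
*Then $\varphi$ has a unique minimizer $z$, and $\varphi(y)\ge\varphi(z)+d^2(y,z)$ for all $y$.*

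Let $g_x$ be the scalar product of the tangent cone $T_xX$, and let $\log_xy$ be the vector of length $d(x,y)$ pointing towards $y$. A vector field $A$, with $Ax\subset T_xX$, is *monotone* if

$$g_x(\xi,\log_xy)+g_y(\eta,\log_yx)\le0\qquad(\xi\in Ax,\ \eta\in Ay).$$

It satisfies *condition $(S)$* if for all $x\in X$ and $\mu>0$ there is $p$ with $\mu^{-1}\log_px\in Ap$. This point is then unique and is denoted by $J_\mu x$.

**Lemma 2.2.** *([8, Propositions 3.7, 3.8, 4.3 and inequality (4.1)]) Let $A$ be monotone and satisfy $(S)$.*

*(i) $J_\mu$ is nonexpansive, and its fixed point set is $A^{-1}(\mathbf 0)$.*

*(ii) $d^2(J_\mu x,y)+d^2(x,J_\mu x)\le d^2(x,y)$ for $y\in A^{-1}(\mathbf 0)$.*

*(iii) If $\mu\le\lambda$, then $J_\lambda x=J_\mu x'$ for some $x'\in[x,J_\lambda x]$. Consequently $d(x,J_\mu x)\le2d(x,J_\lambda x)$.*

*Moreover, the subdifferential of a proper convex lower semicontinuous function $f$ is monotone and satisfies $(S)$. Its resolvent is $\operatorname{prox}_{\mu f}$, and its zeros are the minimizers of $f$.*

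Every escape sequence satisfies $a_k\ne b_k\ne a_{k+1}$. Its intervals can be chosen arbitrarily late, since deleting the integers below $N$ from $I_1$ removes weight at most $N$. The next lemma lets us treat failures of (C2) and (C3) together.

**Lemma 2.3.** *Suppose that (C2) or (C3) fails. Then there are nonempty sets $\alpha_k,\beta_k\subset\Lambda$, $k\ge1$, such that every $\beta_l$ equals $\alpha_k$ for infinitely many $k$, and the following holds with $\beta_0=\emptyset$. For all $K,N\in\mathbb N$, $\varepsilon>0$ and finite $F\subset\Lambda$, there are consecutive intervals $I_1,\dots,I_K\subset[N,\infty)$ with*

$$w_{\alpha_k}(I_k)\ge1/\varepsilon,\qquad w_{F\cap(\beta_{k-1}\cup\beta_k)}(I_k)\le\varepsilon\qquad(1\le k\le K). \tag{2.2}$$

*Proof.* If there is an escape sequence, take $\alpha_k=\{a_k\}$ and $\beta_k=\{b_k\}$.

If (C2) fails for $B$, take $\alpha_k=\beta_k=B$. For every $M>0$ there is an interval with $w_B\ge M$ and $w_{F\cap B}\le\varepsilon$. Otherwise, cutting an arbitrary interval $I$ into pieces with $M\le w_B<M+1$ and a remainder would give

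$$w_B(I)\le(M+1)\big(1+w_{F\cap B}(I)/\varepsilon\big),$$

so (C2) would hold for $B$. For large $M$, we delete the integers below $N$ from such an interval and cut the rest into $K$ pieces with $w_B\ge1/\varepsilon$. ∎

## 3. Main results

We write $Z_j=A_j^{-1}(\mathbf 0)$ and $\Gamma=\bigcap_{j\in\Lambda}Z_j$.

**Theorem 3.1.** *Let $A_j$, $j\in\Lambda$, be monotone vector fields on $X$ satisfying $(S)$, with $\Gamma\neq\emptyset$. Suppose that $\gamma$ satisfies (C1)–(C3) and $\inf_n\mu_n>0$. Then every sequence generated by (1.1) Δ-converges to a point of $\Gamma$.*

*Proof.* **Step 1: basic estimates.** Put $\mu=\inf_n\mu_n$, $R_j(x)=d(x,J^j_\mu x)$ and $r_n^j=d(v_n,J^j_{\mu_n}v_n)$. By Lemma 2.2, $R_j$ is $2$-Lipschitz, it vanishes exactly on $Z_j$, and $R_j(v_n)\le2r_n^j$. For $y\in\Gamma$, (2.1) and Lemma 2.2(ii) give

$$d^2(v_{n+1},y)\le d^2(v_n,y)-\sum_j\gamma_n^j(r_n^j)^2. \tag{3.1}$$

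So $\{v_n\}$ is bounded, and $E_n:=\sum_{k\ge n}\sum_j\gamma_k^j(r_k^j)^2\to0$.

For $y\in X$, let $B(y)=\{j\in\Lambda:y\notin Z_j\}$. By (2.1),

$$d(v_{n+1},y)\le d(v_n,y)+\sum_{j\in B(y)}\gamma_n^jr_n^j.$$

Summing and applying the Cauchy–Schwarz inequality, we get, for $n\le n'$,

$$d(v_{n'},y)\le d(v_n,y)+\big(w_{B(y)}([n,n'))\,E_n\big)^{1/2}. \tag{3.2}$$

The choice $y=v_n$ and the definition of $E_n$ give, respectively,

$$d^2(v_n,v_{n'})\le w_\Lambda([n,n'))\,E_n,\qquad w_j([n,n'))\min_{n\le k\le n'}R_j(v_k)^2\le4E_n. \tag{3.3}$$

In particular $d(v_n,v_{n+1})\to0$, and (C1) implies $\liminf_nR_j(v_n)=0$ for every $j$.

**Step 2: limiting times.** Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. A *time* is a sequence $t=(t_p)$ of positive integers with $\lim_{\mathcal U}t_p=\infty$, taken up to equality for $\mathcal U$-almost all $p$. Comparison for $\mathcal U$-almost all $p$ orders the times totally. For times $s\le t$, put

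$$w_B[s,t]=\lim_{\mathcal U}w_B([s_p,t_p))\in[0,\infty],\qquad D_t(y)=\lim_{\mathcal U}d(v_{t_p},y),\qquad \hat R_j(t)=\lim_{\mathcal U}R_j(v_{t_p}).$$

By the CAT(0) inequality, Lemma 2.1(ii) applies to $D_t^2$. Let $\bar v_t$ be its minimizer and $\rho_t$ its minimum, so that

$$D_t^2(y)\ge\rho_t+d^2(y,\bar v_t). \tag{3.4}$$

Nonexpansiveness gives $D_t(J^j_\mu\bar v_t)\le\sqrt{\rho_t}+\hat R_j(t)$. Both terms on the right are uniformly bounded, so (3.4) yields a constant $M$ with

$$R_j(\bar v_t)^2\le M\hat R_j(t). \tag{3.5}$$

Call $[s,t]$ a *$j$-gap* if $\hat R_j(u)>0$ for all times $u\in[s,t]$. Call a nonempty order-convex set $\mathcal P$ of times a *period*, and put

$$\Lambda(\mathcal P)=\{j\in\Lambda:\ w_j[s,t]=\infty\text{ for some }s\le t\text{ in }\mathcal P\}.$$

We record five facts.

(F1) *If $w_\Lambda[s,t]<\infty$, then $D_u$ and $\hat R_j(u)$ do not depend on $u\in[s,t]$.* This follows from (3.3).

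(F2) *If $[s,t]$ is a $j$-gap, then $w_j[s,t]=0$.* Let $u_p$ minimize $R_j(v_n)$ on $[s_p,t_p]$. Then $\hat R_j(u)>0$, and (3.3) applies.

(F3) *If $\hat R_j(s)>\delta>0$, there is a $j$-gap $[s,t]$ with $\hat R_j(t)=\delta$ and $w_\Lambda[s,t]=\infty$.* Let $t_p$ be the first $n\ge s_p$ with $R_j(v_n)\le\delta$. Then use $d(v_n,v_{n+1})\to0$ and (F1).

(F4) *If $y\in Z_j$ for all $j\in\Lambda(\mathcal P)$, then $D_t(y)$ is nonincreasing on $\mathcal P$.* By (C2), $w_{B(y)}[s,t]<\infty$ for $s\le t$ in $\mathcal P$, and (3.2) applies.

(F5) *There is no infinite chain $\Lambda(\mathcal P_1)\supsetneq\Lambda(\mathcal P_2)\supsetneq\cdots$.* Otherwise, choose $j_k\in\Lambda(\mathcal P_k)\setminus\Lambda(\mathcal P_{k+1})$ and apply (C2) to $B=\{j_1,j_2,\dots\}$. For large $k$, the resulting set $F$ misses $\Lambda(\mathcal P_k)$. But $w_B=\infty$ on some interval in $\mathcal P_k$, a contradiction.

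**Step 3: the use of (C3).** Let $\emptyset\neq L\subset\Lambda$. Let $\mathcal Q$ be a period in which every nondegenerate interval splits into finitely many consecutive gaps with indices in $L$. We claim that

$$L\not\subset\Lambda(\{t\in\mathcal Q:t\ge s'\})\quad\text{for some }s'\in\mathcal Q. \tag{3.6}$$

Suppose not. Running through $L$ with infinitely many repetitions, we find times $t_0<t_1<\cdots$ with two properties. Each $[t_{k-1},t_k]$ is a $j_k$-gap with $j_k\in L$, and every $j\in L$ has infinite weight on infinitely many of these intervals. By (F1), an interval of finite total weight can be joined to its predecessor. After discarding an initial part, we may therefore assume that all the intervals have infinite total weight.

For $k\ge1$, let $t_k'$ be the earlier of the following two times: the end of a $j_k$-gap starting at $t_k$ given by (F3), and a time that bisects the total weight of $[t_k,t_{k+1}]$ up to an error $1$. Consider the consecutive intervals

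$$[t_1,t_1'],\ [t_1',t_2],\ [t_2,t_2'],\ [t_2',t_3],\ \dots$$

Each has infinite total weight. Both $[t_k,t_{k+1}]$ and $[t_k',t_{k+1}']$ are $j_{k+1}$-gaps. So by (F2), some $b_i\in L$ has weight zero on the union of the $i$th and $(i+1)$st intervals.

By (C2) with $B=\Lambda$, some index $a_i$ has infinite weight on the $i$th interval. We can choose these indices so that every $j\in L$ occurs infinitely often. For given $K$ and $\varepsilon$, the inequalities of Definition 1.1 then hold at $\mathcal U$-almost every coordinate $p$. Thus $(a_i,b_i)$ is an escape sequence, contrary to (C3).

**Step 4: on every period $\mathcal P$, the function $\rho_t$ is nonincreasing and the net $(\bar v_t)_{t\in\mathcal P}$ converges.** By (F5), we may argue by induction on $L=\Lambda(\mathcal P)$ with respect to inclusion. If $L=\emptyset$, the assertion follows from (C2) and (F1).

Let $L\ne\emptyset$ and fix $s\in\mathcal P$. Let $\mathcal Q$ consist of $s$ and those $t>s$ in $\mathcal P$ for which $[s,t]$ splits into finitely many consecutive gaps with indices in $L$. Then $\mathcal Q$ is a period as in Step 3.

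By (F2), the induction hypothesis applies to each of these gaps. Hence $\rho_t\le\rho_s$ on $\mathcal Q$. By (3.6), it also applies to a tail of $\mathcal Q$. Hence $\bar v_t$ converges along $\mathcal Q$ to a point $z$. There are two cases.

*Case 1: $\mathcal Q$ contains every $t\ge s$ in $\mathcal P$.* Then $\rho_t\le\rho_s$ for these $t$, and the net on $\mathcal P$ converges.

*Case 2: some $h\in\mathcal P$ lies above $\mathcal Q$.* We show that $z\in Z_j$ for every $j\in L$. If $z\notin Z_j$, then (3.5) gives $\delta>0$ and $s''\in\mathcal Q$ with $\hat R_j(t)>\delta$ for all $t\ge s''$ in $\mathcal Q$. By (F3), there is a $j$-gap $[s'',t^*]$ with $\hat R_j(t^*)=\delta$. By the definition of $\mathcal Q$, it contains $\min(t^*,h)$. However, it contains neither $t^*$ nor $h$, a contradiction.

Now (F4) gives, for $u\in\mathcal Q$ and $t\in\mathcal P$ above $\mathcal Q$,

$$D_t(z)\le D_u(z)\le\sqrt{\rho_s}+d(\bar v_u,z).$$

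Passing to the limit in $u$ and using (3.4), we obtain

$$\rho_t+d^2(\bar v_t,z)\le\rho_s. \tag{3.7}$$

In both cases $\rho_t\le\rho_s$ for all $t\ge s$ in $\mathcal P$. Since $s$ is arbitrary, $\rho$ is nonincreasing. If Case 1 occurs for some $s$, the net converges. Otherwise, choose $s$ with $\rho_s$ arbitrarily close to $\inf_{\mathcal P}\rho$. Then (3.7) shows that the net is Cauchy. This completes the induction.

**Step 5: conclusion.** Let $z$ be the limit of $\bar v_t$ along the period of all times. Suppose that a subsequence of $\{v_n\}$ Δ-converges to $y$, and let $t$ be a time whose values are indices of that subsequence. Along a further subsequence, the distances to $y$ and $\bar v_t$ tend to $D_t(y)$ and $D_t(\bar v_t)$. Therefore $D_t(y)\le D_t(\bar v_t)$, and $\bar v_t=y$.

Such times exist above any given time, so $y=z$. By Lemma 2.1(i), $\{v_n\}$ Δ-converges to $z$, and hence $\bar v_t=z$ for every $t$. For each $j$, Step 1 provides a time with $\hat R_j(t)=0$. By (3.5), $z\in Z_j$. ∎

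**Corollary 3.2.** *If the closed bounded subsets of $X$ are compact, then Theorem 3.1 holds without (C3), and the convergence is strong.*

*Proof.* Steps 1 and 2 do not use (C3). Fix a time $s$. By compactness, $D_s(\bar v_s)=0$.

Suppose that $B=B(\bar v_s)$ is nonempty. Take a nonempty $F\subset B$ as in (C2) and, using (C1), a time $t$ with $1\le w_F[s,t]\le2$. Then $w_B[s,t]<\infty$, so (3.2) gives $D_u(\bar v_s)=0$ for $u\in[s,t]$. Thus $[s,t]$ is a $j$-gap for every $j\in F$, which contradicts (F2). Hence $\bar v_s\in\Gamma$, and (3.1) gives $v_n\to\bar v_s$. ∎

We turn to the converse, which is proved in a separable infinite-dimensional Hilbert space $H$. In the next three lemmas, $(\alpha_k)$ and $(\beta_k)$ are as in Lemma 2.3. A *labelled vector* is a vector together with one of the sets $\beta_l$, $l\ge1$.

The first lemma turns a vector through a right angle with almost no change of norm. Its inner product with a labelled vector may decrease at step $k$ only when the label is $\alpha_k$.

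**Lemma 3.3.** *Let $y_1,\dots,y_q$ be linearly independent labelled vectors, and let $x$ be one of them. Let $k_0\in\mathbb N$ and $\varepsilon>0$. There are $K>k_0$ and vectors $z_k$, labelled by $\beta_k$ for $k_0<k\le K$, such that the following hold with $z_{k_0}=x$ and $\Delta_k=z_k-z_{k-1}$.*

*(a) The vectors $y_1,\dots,y_q,z_{k_0+1},\dots,z_K$ are linearly independent. Moreover, $z_K\perp y_i$ for all $i$, and $\|z_K\|\le\|x\|+\varepsilon$.*

*(b) $\langle z_k,y_i\rangle=t_{k,i}\langle x,y_i\rangle$, where $0\le t_{k,1}\le\dots\le t_{k,q}$.*

*(c) $\langle\Delta_k,z_l\rangle\ge0$ for $l\ge k-1$.*

*(d) $\langle\Delta_k,y\rangle\ge0$ for every vector $y$ in the list of (a) whose label differs from $\alpha_k$.*

*Proof.* Let $Q\ge2$, $\phi=\pi/(2Q)$, $\lambda=(\cos\phi)^{-2}$ and $\theta>0$. Take orthonormal vectors $e,e_0,\dots,e_Q$ orthogonal to all $y_i$. Define

$$\zeta_r=\lambda^r\big(\cos(r\phi)\,x+\sin(r\phi)\|x\|\,e\big)+\theta(e_0+\dots+e_r),\qquad0\le r\le Q.$$

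The $y_i$ and the $\zeta_r$ together are linearly independent. Also $\langle\zeta_r,y_i\rangle=t_r\langle x,y_i\rangle$, where $t_r=\lambda^r\cos(r\phi)\ge0$ and $t_Q=0$. Since $\lambda^Q\to1$ as $Q\to\infty$, we can fix $Q$ and $\theta$ with $\|\zeta_Q\|\le\|x\|+\varepsilon$. For $r\ge1$ and $r'\ge r-1$,

$$\langle\zeta_r-\zeta_{r-1},\zeta_{r'}\rangle\ge\|x\|^2\lambda^{r+r'-1}\big(\lambda\cos((r'-r)\phi)-\cos((r'-r+1)\phi)\big)>0. \tag{3.8}$$

Set $z_{k_0+1}=\zeta_0$. This first step is $\theta e_0$. It is orthogonal to every $y_i$ and has positive inner product with every $\zeta_r$.

We now connect $\zeta_{r-1}$ to $\zeta_r$ for $r=1,\dots,Q$. Suppose the sequence has reached $z_{k'}=\zeta_{r-1}$. Let $Y$ consist of the $y_i$ and the $z_k$ with $k_0<k<k'$. Assume inductively that

- $Y\cup\{\zeta_{r-1},\dots,\zeta_Q\}$ is linearly independent;
- every step made so far has positive inner product with $\zeta_{r-1},\dots,\zeta_Q$.

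Choose vectors $y^*$, $y\in Y$, that are biorthogonal to $Y$ and orthogonal to $\zeta_{r-1},\dots,\zeta_Q$. Order $Y$ so that $y_1,\dots,y_q$ occur in this order if $t_r\le t_{r-1}$, and in the reverse order otherwise.

A *round* is a finite interval of integers with distinguished elements $k(y)$, $y\in Y$, which increase strictly in the order of $Y$ and for which $\alpha_{k(y)}$ is the label of $y$. Every label recurs in $(\alpha_k)$. So for each $R$ there are $R$ consecutive rounds whose union is an interval $(k',k'']$.

Let $\tau_k(y)$ be $1/R$ times the number of these rounds in which $k(y)\le k$. Choose a strictly increasing sequence $\tau_k$ with $\tau_{k'}=0$ that gains $1/R$ in each round and gains at least $1/(2|Y|R)$ at each distinguished element. With $g=\zeta_r-\zeta_{r-1}$, define

$$z_k=\zeta_{r-1}+\tau_kg+\xi_k,\qquad\xi_k=\sum_{y\in Y}(\tau_k(y)-\tau_k)\langle g,y\rangle\,y^*\qquad(k'\le k\le k'').$$

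Then $z_{k''}=\zeta_r$, and

$$\langle z_k,y\rangle=\langle\zeta_{r-1}+\tau_k(y)g,\,y\rangle\qquad(y\in Y).$$

Hence $\langle\Delta_k,y\rangle=0$ unless $\alpha_k$ is the label of $y$. Also, (b) holds with $t_{k,i}=t_{r-1}+\tau_k(y_i)(t_r-t_{r-1})$, by the choice of the order.

The constant $C=\sum_{y\in Y}|\langle g,y\rangle|\,\|y^*\|$ does not depend on $R$, and

$$\|\xi_k\|\le C/R,\qquad\|\xi_k-\xi_{k-1}\|\le(2|Y|+1)\,C\,(\tau_k-\tau_{k-1}).$$

So for $k'<k\le k''$ and $k'\le l\le k''$,

$$\langle\Delta_k,z_l\rangle\ge(\tau_k-\tau_{k-1})\big(\langle g,\zeta_{r-1}\rangle-(2|Y|+1)C^2/R\big).$$

By (3.8), this is positive for large $R$. For large $R$, every earlier step also has positive inner product with the new points, because they lie within $C/R$ of the segment $[\zeta_{r-1},\zeta_r]$. Moreover, for $r'\ge r$,

$$\langle\Delta_k,\zeta_{r'}\rangle=(\tau_k-\tau_{k-1})\langle g,\zeta_{r'}\rangle>0.$$

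Finally, add to the $z_k$ with $k'<k<k''$ small nonzero multiples of new orthonormal vectors, orthogonal to everything used so far. This preserves the finitely many strict inequalities and all inner products with $Y$. It also gives the linear independence needed to continue the induction. When $\zeta_Q$ is reached, (a)–(d) hold. ∎

**Lemma 3.4.** *There are a vector $u$ with $\|u\|=1/2$ and finite sequences $z_0^p=0,\ z_1^p=u,\ z_2^p,\dots,z^p_{K_p}$, $p\ge1$, of vectors of norm at most $3/4$, such that*

*(Z1) $\langle z_k^p-z_{k-1}^p,z_l^p\rangle\ge0$ for $l\ge k-1$;*

*(Z2) $\langle z_k^p-z_{k-1}^p,z_l^q\rangle\ge0$ for $p<q$ and $\alpha_k\ne\beta_l$;*

*(Z3) $z^p_{K_p}\perp z_l^q$ for $p<q$ and all $l$.*

*Proof.* Give $x_1=u$ the position $1$ and the label $\beta_1$. For $p=1,2,\dots$, apply Lemma 3.3 twice, with $x=x_p$, with $k_0$ the position of $x_p$, and with $\varepsilon=2^{-p-2}$. The first application gives a sequence $T_p$, whose last vector we call $x_{p+1}$. The second gives a sequence $S_p$. In each application, the list $y_1,\dots,y_q$ consists of all vectors constructed so far and begins with $u,T_1,\dots,T_{p-1}$ in their natural order. The $p$th sequence is

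$$0,\ u,\ T_1,\dots,T_{p-1},\ S_p.$$

Suppose that $0,u,T_1,\dots,T_{p-1}$ satisfies (Z1). Then the inner products of its terms with $x_p$ are nonnegative and nondecreasing. By (b), so are their inner products with any vector of $T_p$ or $S_p$. Together with (c), this proves (Z1) by induction. By (Z1), the norms are nondecreasing along each sequence, so (a) bounds them by $3/4$.

By (a), $x_{p+1}\perp x_p$. By (b) applied to $S_p$, it follows that $x_{p+1}\perp S_p$. Repeated use of (b) now gives

$$T_q\cup S_q\ \perp\ \{x_p\}\cup S_p\qquad(q>p). \tag{3.9}$$

Property (Z3) follows from (a) and (3.9).

For (Z2), a step of the $p$th sequence that ends before $S_p$ is also a step of the $q$th sequence. For such a step, use (Z1) if $l\ge k-1$ and (d) otherwise. For a step ending in $S_p$, use (d) against $u,T_1,\dots,T_p$ and (3.9) against the remaining vectors. ∎

**Lemma 3.5.** *For every $N\in\mathbb N$ there are unit vectors $x_n$ and closed convex cones $H=C_0^j\supset C_1^j\supset\cdots$, $j\in\Lambda$, such that $C_n^j=H$ for $n<N$ and*

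$$\sum_n\Big\|x_{n+1}-\sum_j\gamma_n^jP_n^jx_n\Big\|\le\frac1{20}. \tag{3.10}$$

*Here $P_n^j$ is the projection onto $C_n^j$, and $P_n^0$ is the identity. Moreover, $\langle x_n,u\rangle$ takes each of the values $0$ and $1/4$ infinitely often.*

*Proof.* **A path on the unit sphere.** Enlarging $H$ if necessary, take orthonormal vectors $e_k^p$, $0\le k\le K_p$, orthogonal to all vectors of Lemma 3.4. For $1\le k\le K_p$, let $c_{p,k}$ be the concatenation of the two arcs

$$z(s)+\sqrt{1-\|z(s)\|^2}\;e^p_{k-1},\qquad\text{where }z(s)=(1-s)z^p_{k-1}+sz^p_k,$$

$$z_k^p+\sqrt{1-\|z_k^p\|^2}\,\big(\cos\tfrac{\pi s}2\;e^p_{k-1}+\sin\tfrac{\pi s}2\;e_k^p\big),\qquad0\le s\le1.$$

Let $c_{p,K_p+1}$ be the quarter circle from the end of $c_{p,K_p}$ to $e_0^{p+1}$. Parametrize each curve monotonically and smoothly on $[0,1]$, stopping at its corner if it has one. In lexicographic order, these curves form one path on the unit sphere.

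We claim that if $y$ lies on $c_{q,l}$, at or after $c_{p,k}(s)$, then

$$\langle c_{p,k}'(s),y\rangle\ge0\quad\text{unless }q>p\text{ and }\alpha_k\in\{\beta_{l-1},\beta_l\}. \tag{3.11}$$

Note that $y$ is a nonnegative combination of $z^q_{l-1}$, $z^q_l$ (when defined) and the new orthonormal vectors.

On the first arc, put $\Delta=z_k^p-z^p_{k-1}$. The velocity is a nonnegative multiple of

$$\Delta-\frac{\langle\Delta,z(s)\rangle}{\sqrt{1-\|z(s)\|^2}}\,e^p_{k-1},$$

and $\langle\Delta,z(s)\rangle\ge0$ by (Z1). Along the rest of $c_{p,k}$, the quantity $\langle\Delta,y\rangle$ does not decrease and $\langle e^p_{k-1},y\rangle$ does not increase. This proves (3.11) there. Later curves have no $e^p_{k-1}$ component, and (Z1) and (Z2) apply to them.

The other two kinds of arcs are quarter circles. All later curves are orthogonal to the initial radius of the circle, by (Z3) in the last case. They also have a nonnegative component along its final radius. This proves (3.11). The same formulas show that for $y=e_0^q$ with $q>p$, the inequality holds without exception.

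**The points and the cones.** Let $M_p$ bound the first and second derivatives of the curves $c_{p,k}$. Choose $\varepsilon_p\in(0,1)$ with

$$2(M_p+1)(K_p+1)\,\varepsilon_p\le2^{-p}/20.$$

We choose intervals in stages. Let $F_p$ be the finite set of indices that receive positive weight up to the end of stage $p-1$, with $F_1=\emptyset$. Stage $p$ consists of intervals $I_1,\dots,I_{K_p+1}$ that lie after $N$ and after stage $p-1$, and that satisfy (2.2) for $F_p$ and $\varepsilon_p$.

For $n$ in the interval $I_k$ of stage $p$, put

$$c=c_{p,k},\qquad h=\frac1{1+w_{\alpha_k}(I_k)},\qquad g_n=\sum_{j\in\alpha_k}\gamma_n^j,\qquad s_n=h\sum_{n'\in I_k,\ n'<n}g_{n'}.$$

Then $h\le\varepsilon_p$ and $s_n+h\le1$. Define

$$x_n=c(s_n),\qquad\Pi_n=\{y:\langle c'(s_n+h),y\rangle\ge0\},\qquad G_n=\{j\in\alpha_k:\gamma_n^j>0\}.$$

For $n$ between stages $p-1$ and $p$, or before stage $1$ when $p=1$, put $x_n=e_0^p$ and $G_n=\emptyset$. Finally, let

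$$C_n^j=\bigcap\{\Pi_{n'}:\ n'\le n,\ j\in G_{n'}\}.$$

In each stage, $\langle x_n,u\rangle$ equals $0$ at the start of $I_1$ and $1/4$ at the start of $I_2$.

**The error.** Outside the stages, $x_n$ lies in every $C_n^j$ and there is no error. Let $n$ belong to the interval $I_k$ of stage $p$. Call $j$ *exceptional* if $j\in F_p\cap(\beta_{k-1}\cup\beta_k)$.

Let $j$ be nonexceptional. If $j\in G_{n'}$ for some $n'$ in an interval $I_{k'}$ of an earlier stage, then $j\in F_p\cap\alpha_{k'}$, and therefore $\alpha_{k'}\notin\{\beta_{k-1},\beta_k\}$. So by (3.11), the whole curve $c$ satisfies every constraint imposed on $j$ before $I_k$. If $j\notin\alpha_k$, this gives $P_n^jx_n=x_n$.

If $j\in G_n$, then (3.11) gives $c(s_n+h)\in C_n^j\subset\Pi_n$. Since $c'\perp c$, the projection $P_n^j$ maps $c(s_n+h)-hc'(s_n+h)$ to $c(s_n+h)$. Taylor's formula and nonexpansiveness then give

$$\|P_n^jx_n-c(s_n+h)\|\le M_ph^2/2.$$

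We also have

$$\|c(s_n+g_nh)-(1-g_n)c(s_n)-g_nc(s_n+h)\|\le M_pg_nh^2/2.$$

All points involved lie in the unit ball, so an exceptional index contributes an error of at most $2\gamma_n^j$. Finally, $x_{n+1}=c(s_n+g_nh)$, except at the last element of $I_k$, where $c(1)$ replaces $c(1-h)$. The total error on $I_k$ is therefore at most

$$M_ph^2w_{\alpha_k}(I_k)+2\varepsilon_p+M_ph\le2(M_p+1)\varepsilon_p.$$

Summing over $k$ and $p$ proves (3.10). ∎

A *control* is a weight array in which each step $n$ gives weight $1$ to a single index $i(n)\in\Lambda$.

**Remark 3.6.** Any intervals satisfying (2.2) may be used in the preceding proof. If $\gamma$ is a control, then $j=i(n)$ is never exceptional, because $\varepsilon_p<1$. Also $s_{n'}+h\le s_n$ whenever $n'<n$ lie in the same interval and $G_{n'}\neq\emptyset$. Hence $x_n\in C_{n-1}^j$ for all $n$. Moreover, $x_n\in C_n^j$ unless $n$ lies in an interval $I_k$ with $j\in\alpha_k$.

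**Theorem 3.7.** *For a weight array $\gamma$, the following are equivalent.*

*(i) Conditions (C1)–(C3) hold.*

*(ii) The sequence (1.1) Δ-converges to a point of $\Gamma$ for every complete CAT(0) space, every family of monotone vector fields satisfying $(S)$ with $\Gamma\ne\emptyset$, every $\{\mu_n\}$ with $\inf_n\mu_n>0$, and every $v_1$.*

*(iii) For $X=\ell^2$ and $\mu_n=(n!)^2$, the sequence (1.1) converges weakly to a point of $\Gamma$ for every $v_1$ and all $A_j=\partial f_j$, where the $f_j$ are Lipschitz convex functions with a common minimizer.*

*If (C2) or (C3) fails, there is an instance of (iii) whose sequence has no weak limit.*

*Proof.* Theorem 3.1 gives (i)⇒(ii), and (iii) is a special case of (ii). Let $\mu_n=(n!)^2$ and suppose that (i) fails.

If $\sum_n\gamma_n^j<\infty$, take $f_j=\|\cdot\|$ and let the other functions vanish. Choose $N$ with $\sum_{n\ge N}\gamma_n^j<1/2$, and take $\|v_1\|>\sum_{n<N}\mu_n$. Then $v_N\ne0$, and $v_n$ converges to a positive multiple of $v_N$, whereas $\Gamma=\{0\}$.

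If (C2) or (C3) fails, apply Lemma 3.5 with $N\ge41$ and put

$$f_j=\sum_{k\ge N}\mu_k^{-1}\operatorname{dist}(\cdot,C_k^j),\qquad f_{j,n}=\sum_{N\le k\le n}\mu_k^{-1}\operatorname{dist}(\cdot,C_k^j). \tag{3.12}$$

The $f_j$ are convex and Lipschitz, and $0$ minimizes all of them.

The vector $x_n-P_n^jx_n$ is normal to $C_n^j$ and has length at most $1$. It is therefore a subgradient of $\operatorname{dist}(\cdot,C_n^j)$ at $P_n^jx_n$. The other terms of $f_{j,n}$ are minimal at that point. Hence

$$\operatorname{prox}_{\mu_nf_{j,n}}x_n=P_n^jx_n.$$

Adding an $\ell$-Lipschitz convex function $g$ to a convex function $f$ changes the proximal map by at most $\ell$. Indeed, $\operatorname{prox}_{f+g}x=\operatorname{prox}_f(x-\eta)$ for some subgradient $\eta$ of $g$. So replacing $f_{j,n}$ by $f_j$ at all steps causes a total error of at most

$$\sum_{k\ge N}\sum_{n<k}\frac{\mu_n}{\mu_k}\le\sum_{k\ge N}\frac2{k^2}\le\frac1{20}. \tag{3.13}$$

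Each step of (1.1) is nonexpansive. Starting from $v_1=x_1$, (3.10) and (3.13) give $\|v_n-x_n\|\le1/10$ for all $n$. Thus $\langle v_n,u\rangle\le1/20$ infinitely often and $\langle v_n,u\rangle\ge1/5$ infinitely often. ∎

We now show that the criterion has no Borel equivalent. Let $\omega\in\{0,1\}^{\mathbb N}$. A control on $\{1,2,3\}$ is *built from $\omega$* if it arises by the substitution

$$0\mapsto1\,3^*\,2\,3^*,\qquad1\mapsto1^*\,3^*\,2^*\,3^*.$$

Here a starred letter denotes a run of that letter, and the lengths of the starred runs tend to infinity. A *limit word* of $\omega$ is an infinite binary sequence each of whose prefixes occurs arbitrarily late in $\omega$.

**Lemma 3.8.** *A control built from $\omega$ has an escape sequence if and only if some limit word of $\omega$ contains infinitely many ones.*

*Proof.* Let $\eta$ be such a limit word. Consider the image of a late occurrence of a prefix of $\eta$, and cut it at the middle and at the end of each run of $3$'s. Each digit gives four intervals. Assign to them the $b$-values $(2,1,1,2)$. Assign the $a$-values $(1,3,2,3)$ if the digit is $1$, and $(3,3,3,3)$ if it is $0$. This defines an escape sequence.

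Conversely, let $(a_k,b_k)$ be an escape sequence. For $p\ge3$, choose intervals for $K=p$ and $\varepsilon=1/p$ that start after $p$. Each $I_k$ with $k\le p$ omits a letter, so it meets the images of at most two digits.

Number the digits and the runs from the beginning of the digit in whose image $I_1$ starts. Pass to a subsequence of $p$ along which the digits stabilize to a limit word $\eta$, and the number of the run containing $\min I_k$ stabilizes to some $e_k$, for each $k$.

If $e_k$ were eventually constant, then for large $k$ the intervals $I_k$ would lie in a single run. Its letter $c$ would satisfy $a_k=c\ne b_k$ for all large $k$, contrary to Definition 1.1. Hence $e_k\to\infty$.

Since $a_k\neq b_k$, the $b_k$ cannot all equal $3$. So $a_k\in\{1,2\}$ for infinitely many $k$. For such $k$, the interval $I_k$ contains at least three copies of $a_k$. Therefore $\eta$ has a one at position $\lceil e_k/4\rceil$ or at the next position. ∎

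Give the set of weight arrays the product topology. Let $\mathcal G$ be the set of arrays satisfying (C1)–(C3). For $\mu>0$, let $\mathcal G_\mu\supset\mathcal G$ be the set of arrays for which Theorem 3.7(ii) holds when restricted to $\mu_n\equiv\mu$. Let $\mathcal W_+$ be the set of arrays of the form used in [18]: the $n$th row has support $\{0,\dots,m\}$ if $\Lambda$ is finite, and $\{0,\dots,n\}$ if $\Lambda=\mathbb N$.

**Theorem 3.9.** *Let $|\Lambda|\ge3$ and $\mu>0$. Then $\mathcal G$ is complete coanalytic, and no analytic set $\mathcal B$ satisfies $\mathcal G\cap\mathcal W_+\subset\mathcal B\subset\mathcal G_\mu$. In particular, none of $\mathcal G$, $\mathcal G_\mu$ and $\mathcal G_\mu\cap\mathcal W_+$ is Borel.*

*Proof.* Condition (C1) is Borel. Each of (C2) and (C3) is a Borel condition preceded by a universal quantifier over a Polish space. So $\mathcal G$ is coanalytic.

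The trees on $\mathbb N$ without an infinite branch form a complete coanalytic set, which is not analytic [13, Theorem 27.1]. It is therefore enough to construct a continuous map $T\mapsto\gamma(T)\in\mathcal W_+$ with two properties: $\gamma(T)\in\mathcal G$ if the tree $T$ has no infinite branch, and $\gamma(T)\notin\mathcal G_\mu$ if it has one.

**The map.** Code the nonempty finite sequences $\sigma$ injectively by positive integers $\kappa(\sigma)$. For $\sigma$ of length $r$, put

$$W(\sigma)=1\,0^{\kappa(\sigma|1)}\,1\,0^{\kappa(\sigma|2)}\,1\cdots0^{\kappa(\sigma|r)}\,1.$$

List these sequences as $\sigma_1,\sigma_2,\dots$, each infinitely often. Let $W_i=W(\sigma_i)$ if $\sigma_i\in T$, and let $W_i$ be empty otherwise. Put

$$\omega=W_1\,0\,W_2\,0^2\,W_3\,0^3\cdots.$$

An infinite branch of $T$ gives a limit word of $\omega$ with infinitely many ones. Conversely, every subword $10^g10^{g'}1$ of such a limit word occurs arbitrarily late in $\omega$, and hence inside a single $W_i$. So $g$ and $g'$ code a node of $T$ and one of its children. The successive runs of zeros therefore describe an infinite branch.

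Let $i$ be the control built from $\omega$ in which the starred runs of the $d$th digit have length $d$. Form a second control $i^*$ by repeating the $\nu$th letter of $i$ exactly $(\nu!)^2$ times whenever it belongs to a starred run. The other letters are not repeated. Then $i^*$ is also built from $\omega$.

Put $\pi(j)=\min(j,3)$ and $\theta_1=\theta_2=1$. For $j\ge3$, put $\theta_j=1/(m-2)$ if $\Lambda$ is finite, and $\theta_j=2^{2-j}$ otherwise. Let $\bar\gamma_n^j=\theta_j$ if $\pi(j)=i^*(n)$, and let all other entries be zero. To obtain $\gamma=\gamma(T)$, restrict the $n$th row of $\bar\gamma$ to the support required in $\mathcal W_+$, add $2^{-n}$ to each entry there, and normalize. This map is continuous, and

$$\Sigma:=\sum_{n,j}|\gamma_n^j-\bar\gamma_n^j|<\infty. \tag{3.14}$$

**Trees without an infinite branch.** By (3.14), condition (C1) holds. So does (C2), with $F$ containing one element of $B$ for each value in $\pi(B)$.

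The intervals of an escape sequence can be taken arbitrarily late. So by (3.14), $\pi$ would map an escape sequence for $\gamma$ to one for $i^*$. Lemma 3.8 excludes this. Hence $\gamma\in\mathcal G$.

**Trees with an infinite branch.** Rescaling the functions, we may assume $\mu=1$. Apply Lemma 3.5 to the control $i$, using the intervals from the proof of Lemma 3.8. Define $f_1,f_2,f_3$ by (3.12), with coefficients $(k!)^{-2}$, and put $f_j=f_3$ for $j>3$.

Let $j=i(\nu)$. If this letter is unstarred, then $x_\nu\in C_\nu^j$ by Remark 3.6. So $\operatorname{prox}_{f_{j,\nu}}x_\nu=x_\nu=P_\nu^jx_\nu$.

If the letter is starred, the same remark shows that the segment $[x_\nu,P_\nu^jx_\nu]$ lies in $C_{\nu-1}^j$, where $f_{j,\nu-1}$ vanishes. Hence $\operatorname{prox}_{f_{j,\nu}}$ moves along this segment by $(\nu!)^{-2}$ until it reaches the endpoint, and then stays there. The segment has length at most $1$, so $(\nu!)^2$ applications send $x_\nu$ to $P_\nu^jx_\nu$.

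Replacing $f_{j,\nu}$ by $f_j$ again costs at most the sum in (3.13). So the orbit of $x_1$ under $i^*$, with constant parameter $1$, is within $1/10$ of $x_\nu$ when the copies of the $\nu$th letter begin.

Each $\operatorname{prox}_{f_j}$ moves points by at most $\ell_N=\sum_{k\ge N}(k!)^{-2}$. Replacing $\bar\gamma$ by $\gamma$ therefore changes the orbit by at most $\ell_N\Sigma$, which is below $1/20$ for large $N$. The resulting sequence satisfies $\langle v_n,u\rangle\le3/40$ infinitely often and $\langle v_n,u\rangle\ge7/40$ infinitely often. Hence $\gamma\notin\mathcal G_\mu$. ∎

**Remark 3.10.** The necessity in Theorem 3.7 uses variable parameters. For a constant parameter we have proved that $\mathcal G\subset\mathcal G_\mu$, and that $\mathcal G_\mu$ is not Borel when $|\Lambda|\ge3$. We do not claim that $\mathcal G=\mathcal G_\mu$.

## 4. Applications and examples

### 4.1. Application to minimization problems

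Lemma 2.2 and Theorem 3.7 give the following.

**Corollary 4.1.** *Let $f_j$, $j\in\Lambda$, be proper convex lower semicontinuous functions on $X$ with a common minimizer. If (C1)–(C3) hold and $\inf_n\mu_n>0$, then (1.1) with $J^j_{\mu_n}=\operatorname{prox}_{\mu_nf_j}$ Δ-converges to a common minimizer. No other weight array has this property for all such spaces, functions, parameters and starting points.*

### 4.2. Explicit weight conditions

**Corollary 4.2.** *Conditions (C1)–(C3) reduce to (C1) in each of the following cases.*

*(a) $|\Lambda|\le2$.*

*(b) For every $j\in\Lambda$, with at most one exception, there is $L_j\in\mathbb N$ such that $\liminf_nw_j([n,n+L_j))>0$.*

*Proof.* The sequence $(b_k)$ of an escape sequence cannot be constant, because $a_k\ne b_k$. In case (a), the relations $b_k\ne a_{k+1}\ne b_{k+1}$ would force it to be constant.

In case (b), each index $j$ other than the exception satisfies $w_\Lambda(I)\le|I|\le C_j(1+w_j(I))$ for some $C_j$ and all $I$. This gives (C2). It also shows that $j$ cannot occur among the $b_k$, so $(b_k)$ would again be constant. ∎

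Case (b), together with Theorem 3.1, contains Theorems 3.1 and 3.3 of [18].

### 4.3. Examples

**Example 4.3.** Let $\Lambda=\mathbb N$ and $\sigma_j\in[0,1]$. Put $\gamma_n^j=2^{-j}n^{-\sigma_j}$ for $1\le j\le n$, and give the remaining weight to the identity. Condition (C1) always holds. We show that *(C1)–(C3) hold if and only if the exponents $\sigma_j$ take only finitely many values.*

Suppose first that there are finitely many values. If $j\in B$ has the least exponent in $B$, then $w_B(I)\le2^jw_j(I)+j$. This gives (C2). The same estimate shows that an escape sequence would satisfy $\sigma_{a_k}<\sigma_{b_k}$ for all $k$. A term $b_l$ with the largest exponent could then never equal any $a_k$. So (C3) holds.

Otherwise, there is a strictly monotone sequence $\sigma_{j_1},\sigma_{j_2},\dots$. For fixed $j$ and large $N$, an interval in $[N,2N]$ of length about $N^\tau$ has $w_j$ of order $N^{\tau-\sigma_j}$.

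If the sequence decreases, take $\tau\in(\sigma_{j_{k+1}},\sigma_{j_k})$. Then $w_{j_{k+1}}\to\infty$ while $w_{\{j_1,\dots,j_k\}}\to0$. Since $k$ is arbitrary, (C2) fails for $B=\{j_1,j_2,\dots\}$.

If it increases, choose $\tau_k\in(\sigma_{j_k},\sigma_{j_{k+1}})$ and take consecutive intervals of lengths $\lceil N^{\tau_k}\rceil$ starting at $N$. Put $b_k=j_{k+2}$, and choose $a_k\in\{j_1,\dots,j_k\}$ so that each $j_l$ is chosen infinitely often. This is an escape sequence, so (C3) fails.

**Example 4.4.** In the control $1\,2\,3\,1^2\,2^2\,3^2\,1^3\,2^3\,3^3\cdots$, every index has asymptotic frequency $1/3$. Nevertheless, its runs realize the escape sequence $a=(1,2,3,1,2,3,\dots)$, $b=(3,1,2,3,1,2,\dots)$. So the windows in Corollary 4.2(b) cannot be replaced by positive asymptotic frequencies.

## 5. Conclusions

We have characterized the weights for which the one step proximal point scheme always Δ-converges to a common zero of a finite or countable family of monotone vector fields satisfying $(S)$, when the parameters may be any sequence bounded away from zero. The answer is the same for such fields on all complete CAT(0) spaces as for Lipschitz convex functions on $\ell^2$. It is elementary for two fields, and it cannot be expressed by a Borel condition for three or more. For a constant parameter, the criterion remains sufficient and the impossibility of a Borel description persists, while a combinatorial description of $\mathcal G_\mu$ is left open.
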